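# Active Detection without Adaptive Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

An object detector is scored by matching its proposals one-to-one with the true objects. An expert who applies this score confirms a proposal only if it enlarges the matching. Such answers are correlated, depend on the order of the questions, and do not identify the object found. What can an active detector guarantee about the number of objects it finds?

We answer this question for scenes whose sites are occupied independently with known probabilities. Adaptive submodularity fails by an unbounded factor. Nevertheless, if hypotheses may be queried repeatedly, always asking for the most probable confirmation achieves a $1-1/e$ fraction of the best adaptive policy's expected count at the same budget. Without repetition, under any matroid constraint, this rule achieves $1/2$, and a fixed list computed in randomized polynomial time achieves $1-1/e-\varepsilon$. Improving on $1-1/e$ by a constant is NP-hard. We also show that the worst-case ratio between active and passive detection is exactly $e/(e-1)$ under matroid constraints and exactly $2$ under prefix-closed constraints. The two lower bounds use hypotheses whose sets of matchable sites are random.

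## 1. Introduction

An ecologist who reviews drone photographs with the help of a detector wants to find as many distinct nests as possible in a limited time. Chen et al. (2014) formalized this kind of collaboration as *active detection*: the detector proposes a hypothesis, the expert confirms or rejects it, and the detector revises its next proposal. Their greedy algorithm maximizes the coverage of a base detector's votes. Its guarantee rests on the adaptive submodularity of that objective under a prior that gives each hypothesis a fixed, independent label.

Their pedestrian experiment is scored differently. Detections are matched to the ground truth by the Hungarian algorithm. A footnote explains why: when people overlap, an earlier detection must be able to switch objects. Their Appendix B.2 shows the matching being revised during a run.

We ask what happens if this protocol, in its unweighted form, is taken as the *model of the expert*, and the size of the matching as the objective. The resulting problem departs from the analyzed one in three ways:

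1. A label is no longer a property of a hypothesis. The same box is accepted or rejected depending on what was asked before.
2. Hypotheses share hidden randomness. A confirmation does not say which object was matched, and the assignment may change later.
3. Returns do not diminish. Rejections can raise the probability that another hypothesis is accepted from nearly zero to nearly one.

The usual analysis of greedy policies compares them with the optimum after every possible history. Here that comparison is false. We show that it holds on average over histories, with no loss in the constant. The proof runs the two policies on independent scenes, and uses the sites that one of them leaves unexplored to bound what the other can find.

For independently occupied sites, our contributions are to:

- prove a comparison inequality between any two policies (Theorem 5);
- derive the ratio $1-1/e$ for greedy detection with repeated queries, and $1/2$ under matroid constraints, even if the expert never re-matches (Corollaries 6 and 7);
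- bound the advantage of active over passive detection by $e/(e-1)$ and $2$, and show that both bounds are tight when random windows are allowed (Theorems 8 and 9, Proposition 10); and
- give an efficient passive algorithm whose ratio against adaptive policies is optimal under standard complexity assumptions (Theorem 8, Proposition 11).

## 2. Related Work

**Greedy policies for adaptive optimization** Golovin & Krause (2011) prove the ratio $1-1/e$ under adaptive submodularity. Fujii & Sakaue (2019) weaken this assumption and obtain $1-e^{-\gamma}$, where $\gamma$ is an adaptive submodularity ratio, minimized over histories. In our problem the quotient defining $\gamma$ can be arbitrarily small (Proposition 1), so their result gives no constant.

**Adaptivity gaps** For monotone submodular functions of *independent* items, the adaptivity gap is $e/(e-1)$ under matroid constraints (Asadpour & Nazerzadeh, 2016) and $2$ under prefix-closed constraints (Bradac et al., 2019). These are the closest results to ours. They cover our problem when the scene is known, and we show that both constants survive when it is hidden. Chen & Peng (2019) handle correlated feedback for influence maximization on special graphs, and Borodin & MacRury (2023) obtain a tight gap for matching with probed edges. In those models a probe reveals the states of edges. Here it reveals only an increment of the matching number.

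**Active search** Maximizing the number of positive answers under a correlated prior is known as active search (Garnett et al., 2012). For general priors, no efficient policy achieves a constant ratio (Jiang et al., 2017). Rajan et al. (2015) localize several objects with counting queries, but minimize posterior entropy. We know of no earlier guarantee for an expert who reports matching increments.

**Techniques** Lemma 3 is an elementary case of the disjoint-occurrence inequality of Reimer (2000). Lemma 4 adapts to policies the device behind the sampling lemma of Karger et al. (1995), which classifies elements by whether earlier sampled elements span them. Theorem 8 uses continuous greedy (Calinescu et al., 2011) with Poisson sampling, as in Asadpour & Nazerzadeh (2016). Theorem 9 analyzes the random-path list of Gupta et al. (2016).

## 3. Active Detection as a Matching Problem

**Motivating example: overlapping pedestrians** Suppose box $g$ fits a pedestrian at either of two positions $a,b$, while box $h$ fits only $a$. If both positions are occupied, the expert accepts $g$ and then $h$, moving $g$ to $b$ if necessary. If only $a$ is occupied, the expert accepts whichever box comes first and rejects the other.

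**Sites, scenes and windows** Let $\mathcal V$ be a finite set of *sites*, each a possible position and scale of an object. The hidden *scene* $\omega\subseteq\mathcal V$ contains each $v$ independently with known probability $p_v\in[0,1]$. We write $\mu$ for its law and
$$q(T)=1-\prod_{v\in T}(1-p_v)$$
for the probability that $T\subseteq\mathcal V$ contains an object.

Each hypothesis $h$ in a finite set $\mathcal H$ has a known distribution $D_h$ on subsets of $\mathcal V$. A query of $h$ draws a *window* from $D_h$, independently of everything else. The window is the set of sites that the proposal can match.

In the basic case of *fixed windows*, each $D_h$ is a point mass, such as the set of sites with enough Jaccard overlap with $h$. Repeating $h$ then asks whether there is another object in the same place. Random windows also allow, for example, a proposal that is spurious with some probability, in which case its window is empty.

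For a sequence $L$ of windows and $S\subseteq\mathcal V$, let $r(L,S)$ be the size of a maximum matching between the entries of $L$ and the sites of $S$ they contain. In each argument, $r$ is a matroid rank function (Edmonds & Fulkerson, 1965).

**The sequential decision problem** Let $L_t$ be the first $t$ windows drawn. The expert *accepts* query $t$ if
$$r(L_t,\omega)>r(L_{t-1},\omega).$$
A *policy* makes a bounded number of queries. It may randomize and may use the transcript of earlier windows and answers. We write

- $\operatorname{val}(\pi)$ for the expected number of acceptances of $\pi$;
- $x_h(\pi)$ for the expected number of times $\pi$ queries $h$;
- $\Delta(h\mid\pi)$ for the unconditional probability that one more query of $h$, made after $\pi$ stops, is accepted.

A *list* is a fixed sequence $R$ of hypotheses, that is, a passive detector. Its value $f(R)$ does not depend on the order.

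We consider three kinds of constraint. A *budget* limits the number of queries and allows repetition. A *matroid constraint* requires distinct queries forming an independent set; caps on the detections per image are an example. A *prefix-closed constraint* is any finite family of allowed sequences that is closed under taking prefixes. $\mathsf{OPT}$ denotes the largest value of a feasible policy.

**Connection with vote coverage** If $p_v=\eta c_v$ and $\eta\to0$, then $f(R)/\eta$ tends to the expected $c$-weight of the sites covered by $R$. Read the sites as voting elements and $c_v$ as their degrees. Let the window of $h$ be its set of voters with probability $P(Y_h=+1)$, and empty otherwise. For lists without repetition, the limit is then the expected objective of Chen et al. with binary votes and no negative discount. Beyond this sparse limit, diminishing returns are lost.

**Proposition 1.** *For every $m\ge2$ there is an instance with fixed windows and a transcript $\psi$ of positive probability such that, given $\psi$:*

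1. *every hypothesis is accepted with probability at most $1/m$;*
2. *after $m-1$ further rejections, one hypothesis is accepted with probability at least $0.99$;*
3. *some policy gains at least $0.99m$ acceptances in expectation with fewer than $2m$ queries.*

Item 2 violates adaptive submodularity. In item 3, the marginal gains at $\psi$ sum to less than $2$, while the true gain is about $m$. The construction, and all other deferred proofs, are in Appendix A.

## 4. The Comparison Framework

We first bound what a policy can find, then describe what a policy leaves unexplored, and finally combine the two.

Throughout, we draw in advance the policy's random seed and a *table* of independent windows $W_{t,h}\sim D_h$. If query $t$ is $h_t$, its window is $W_{t,h_t}$. Given the seed and table, the run is a function of the scene. We write $\omega+v$ and $\omega-v$ for adding and deleting a site.

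### 4.1. What a Policy Can Find

The object that pays for an acceptance played no role in the decision to ask.

**Lemma 2.** *Fix the seed and table. In each scene $\omega$, the accepted steps $t$ can be assigned distinct* witnesses *$v_t\in\omega\cap W_{t,h_t}$ such that the policy makes the same first $t$ queries on $\omega-v_t$ as on $\omega$.*

*Proof.* The accepted windows form a greedy basis of the matroid $r(\cdot,\omega)$, so they can be matched to distinct objects $v_t$. Let $s<t$. The witnesses of the accepted steps up to $s$ all lie in $\omega-v_t$, so $r(L_s,\omega-v_t)=r(L_s,\omega)$. By induction, the first $t-1$ answers, and hence the first $t$ queries, are unchanged. ∎

No event can make such dispensable objects more likely than objects are under the prior.

**Lemma 3.** *For every family $A$ of scenes and every $T\subseteq\mathcal V$,*
$$\mu\{\omega\in A:\ \omega-v\in A\text{ for some }v\in\omega\cap T\}\le\mu(A)\,q(T).$$

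*Proof.* Call $\xi\in A$ *minimal* if $\xi-v\notin A$ for all $v\in\xi\cap T$. For minimal $\xi$, let
$$C_\xi=\{\omega\supseteq\xi:\ \omega\setminus T=\xi\setminus T\}.$$
Deleting sites of $T$ one at a time shows that these sets cover $A$. Moreover,
$$\mu(\{\xi\})=\mu(C_\xi)\prod_{v\in T\setminus\xi}(1-p_v)\ge\mu(C_\xi)\,(1-q(T)).$$
Hence the minimal scenes have measure at least $\mu(A)(1-q(T))$. The event in the lemma is the rest of $A$. ∎

### 4.2. What a Policy Leaves Unexplored

Fix a total order on $\mathcal V$, and let $S_{<v}$ be the elements of $S$ that precede $v$. We say that $v$ is *spanned by $S$ for $L$* if $r(L,S+v)=r(L,S)$. Suppose a policy draws the windows $L$ when run on $\omega$. Its *reserve* is
$$K=\{v\in\mathcal V:\ v\text{ is spanned by }\omega_{<v}\text{ for }L\}.\tag{4.1}$$
The policy cannot observe $K$, which is used only in the analysis.

**Lemma 4.** *Fix the seed and table of a policy.*

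1. *The number of acceptances is $|\omega\setminus K|$. A window that meets $\omega\cap K$ would be accepted at any point of the run, including its end.*
2. *Changing the scene on $K$ changes neither the run nor $K$.*
3. *If $\omega,\omega'\sim\mu$ are independent and $K=K(\omega)$, then $(K,\omega\cap K)$ and $(K,\omega'\cap K)$ have the same law. In particular, $\mathbb E|\omega'\setminus K|=\mathbb E|\omega\setminus K|$.*

The key idea is that a site spanned for all of $L$ is spanned for every prefix of $L$, so it cannot have influenced any answer. The posterior given the transcript is therefore a mixture of product measures, although it need not be a product measure itself.

### 4.3. A Greedy Solution

**Theorem 5.** *For any two policies $\pi$ and $\sigma$,*
$$\operatorname{val}(\pi)\le\operatorname{val}(\sigma)+\sum_{h\in\mathcal H}x_h(\pi)\,\Delta(h\mid\sigma).\tag{4.2}$$

*Proof.* Run $\sigma$ on a scene $\omega^*$, and let $K$ be its reserve. For an independent window $W'_h\sim D_h$, put
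$$z_h=P(W'_h\cap K\cap\omega^*\ne\emptyset).$$
Lemma 4(1) gives $z_h\le\Delta(h\mid\sigma)$, and Lemma 4(3) gives $z_h=\mathbb E\,q(K\cap W'_h)$.

Now run $\pi$ on an independent scene $\omega$, with its own seed and table, and count its witnesses.

*Witnesses outside $K$.* There are at most $|\omega\setminus K|$ of them. By Lemma 4,
$$\mathbb E|\omega\setminus K|=\mathbb E|\omega^*\setminus K|=\operatorname{val}(\sigma).$$

*Witnesses in $K$.* Fix $t$ and $h$, and condition on $K$ and on the seed and table of $\pi$. Let $A$ be the family of scenes on which query $t$ is $h$. If this query is accepted with $v_t\in K$, then $v_t\in\omega\cap K\cap W_{t,h}$, and Lemma 2 puts both $\omega$ and $\omega-v_t$ in $A$. By Lemma 3, this has conditional probability at most
$$\mu(A)\,q(K\cap W_{t,h}).$$
The first factor depends only on the seed and on the rows of the table before $t$. It is therefore independent of the second, and the product has expectation $P(h_t=h)\,z_h$.

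Summing over $t$ and $h$ gives
$$\operatorname{val}(\pi)\le\operatorname{val}(\sigma)+\sum_hx_h(\pi)\,z_h,\tag{4.3}$$
which implies (4.2). ∎

Proposition 1 shows that (4.2) becomes false, by an unbounded factor, if one conditions on the transcript of $\sigma$. The averaged form is enough to analyze the following algorithm.

> **Algorithm 1** Most probable confirmation first
>
> **Input:** prior $(p_v)$, window distributions $(D_h)$, constraint
> $\psi\leftarrow$ empty transcript
> **while** some query is allowed **do**
> &emsp; $h^*\leftarrow$ an allowed $h$ maximizing $P(h\text{ is accepted}\mid\psi)$
> &emsp; query $h^*$ and append the outcome to $\psi$
> **end while**

**Corollary 6.**

1. *Allow repeated queries, and let $\sigma_\ell$ be the first $\ell$ steps of Algorithm 1. For every policy $\pi$ that makes $k>0$ queries in expectation,*
$$\operatorname{val}(\sigma_\ell)\ge(1-e^{-\ell/k})\operatorname{val}(\pi).$$
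*This remains true if, at each step, the algorithm conditions on any function of $\psi$ in place of $\psi$.*
2. *Under a matroid constraint, Algorithm 1 has value at least $\mathsf{OPT}/2$.*

*Proof of (1).* An expected maximum is at least the maximum of the expectations. So, whatever the algorithm conditions on,
$$\operatorname{val}(\sigma_{t+1})-\operatorname{val}(\sigma_t)\ge\max_h\Delta(h\mid\sigma_t).$$
Let $g_t=\operatorname{val}(\pi)-\operatorname{val}(\sigma_t)$. Theorem 5 gives $g_t\le k(g_t-g_{t+1})$. Thus $g_{t+1}\le e^{-1/k}g_t$ while $g_t\ge0$, and $g_t$ never increases. ∎

In particular, if some policy finds $Q$ objects with $k$ queries, both in expectation, then $\lceil k\ln(Q/\beta)\rceil$ greedy queries find at least $Q-\beta$ in expectation, for $0<\beta<Q$. This has the form of the coverage guarantee of Chen et al., but counts true detections.

We do not claim that the exact posterior can be computed efficiently. However, part (1) also covers the greedy list, which conditions on nothing. Its marginal gains can be estimated by sampling scenes from the prior.

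**An expert who never re-matches** Suppose each window comes with an order on its sites, such as decreasing overlap. A *committing* expert matches the window permanently to its first unmatched object, and rejects it if there is none. This is the greedy matching that Chen et al. chose to avoid.

**Corollary 7.** *Theorem 5 and Corollary 6 hold when each of the two policies being compared faces either expert.*

Thus Algorithm 1, run with a committing expert and the corresponding posterior, keeps its guarantees even against an optimal policy whose expert re-matches.

## 5. Active versus Passive Detection

We return to the re-matching expert and ask how much feedback is worth.

**Matroid constraints** Applying Theorem 5 with $\sigma$ a list supplies the inequality needed by continuous greedy.

**Theorem 8.** *Under a matroid constraint, some feasible list has value at least $(1-1/e)\mathsf{OPT}$. Given explicit distributions $D_h$ and an independence oracle, a randomized algorithm finds a feasible list of expected value at least $(1-1/e-\varepsilon)\mathsf{OPT}$, in expected time polynomial in the input size and $1/\varepsilon$.*

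A budget $k$ is the special case of a uniform matroid on $k$ copies of each hypothesis.

**General constraints** A drone that must travel between queries faces constraints that are not matroids. Here we run the optimal policy on a simulated scene and use its queries as a list.

**Theorem 9.** *Let $R$ be the random sequence of queries made by a policy $\pi$. Then $\operatorname{val}(\pi)\le2\,\mathbb E f(R)$. Consequently, under every prefix-closed constraint, some feasible list has value at least $\mathsf{OPT}/2$.*

The proof lets the reserve shrink as the list grows. Witnesses inside the current reserve are bounded as in Theorem 5. The others are bounded by moving an object from one scene to the other.

**Optimality** The next two statements are routine adaptations of known constructions. The first follows the examples of Asadpour & Nazerzadeh (2016) and, in unweighted form, Bradac et al. (2019).

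**Proposition 10.** *Over instances with random windows, neither the constant $1-1/e$ in Theorem 8 nor the constant $1/2$ in Theorem 9 can be increased.*

**Proposition 11.** *Fix $\varepsilon>0$. Even for fixed windows and a budget, no deterministic polynomial-time policy always achieves $(1-1/e+\varepsilon)\mathsf{OPT}$ unless $\mathrm P=\mathrm{NP}$. The same holds for randomized policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

So the best worst-case ratio available to efficient active detectors is attained, up to $\varepsilon$, by a passive one.

**The role of independence** Take $k$ groups of $k$ sites, with singleton windows and budget $k$. Let each group independently be full with probability $k^{-2}$ and empty otherwise. Every list has value at most $1/k$. A policy that tests $\lfloor k/2\rfloor$ groups and then harvests a full one has value $\Omega(1)$.

Feedback about a shared hidden cause can therefore be worth a factor $\Omega(k)$, whereas feedback about overlaps and duplicates is worth a constant. The negative coverage of Chen et al. targets a shared cause, namely similar-looking false alarms, and lies outside our model.

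## 6. Conclusion

We analyzed active detection with the matching score as both the objective and the source of feedback. For independently occupied sites, the classical greedy guarantee with repeated queries and both classical adaptivity gaps survive, although adaptive submodularity does not.

Two questions remain open. First, does Algorithm 1 achieve $1-1/e$ under a budget when repetition is forbidden? We prove only $1/2$. Second, what is the exact adaptivity gap for fixed windows under a budget? It is at most $e/(e-1)$ and exceeds $1.12$ (Appendix A.7).

## A. Proofs

### A.1. Proof of Proposition 1

Take a set $C$ of $m-1$ sites that are always occupied. Add disjoint sets $S_1,\dots,S_m$ of $m+1$ sites each, occupied with probability $1-\delta$. The hypotheses have the fixed windows
$$g_0=C,\qquad g_i=C\cup S_i,\qquad u_i=S_i\qquad(1\le i\le m).$$
Let $\psi$ record that $g_1,\dots,g_m$ were accepted and then $g_0$ was rejected.

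Suppose $j$ of the sets $S_i$ contain an object. The matching number is $\min(m,m-1+j)$ before $g_0$ and $\min(m+1,m-1+j)$ after it. So $\psi$ occurs exactly when $j=1$, and the occupied index $i^*$ is then uniform.

Given $\psi$, the objects of $C$ are all needed by the $m-1$ windows $g_i$ with $i\ge1$ and $i\ne i^*$. Only $g_{i^*}$ and $u_{i^*}$ can still be accepted, which proves item 1.

As $\delta\to0$, the set $S_{i^*}$ is full with conditional probability tending to one. When it is full, $u_{i^*}$ can be accepted $m$ times. Hence, after $u_2,\dots,u_m$ are rejected, $u_1$ is accepted with probability tending to one. This proves item 2.

For item 3, query $u_1,u_2,\dots$ until one is accepted, and repeat that one $m-1$ times. ∎

### A.2. Proof of Lemma 4

We first record a monotonicity property:

> **(M)** If $v$ is spanned by $S$ for $L$, then it is spanned by $S$ for every prefix of $L$.

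This is trivial if $v\in S$. Otherwise, let $L^v$ be $L$ with the extra window $\{v\}$. Then $r(L^v,S+v)=r(L,S)+1$, so
$$r(L,S+v)-r(L,S)=1-\big[r(L^v,S+v)-r(L,S+v)\big].$$
By submodularity of $r(\cdot,S+v)$, the bracket cannot increase as $L$ grows. This proves (M).

Now let $B=\omega\setminus K$. By (4.1), $B$ is the greedy basis of $\omega$ in the matroid $r(L,\cdot)$. Thus $|B|=r(L,\omega)$, which is the number of acceptances. Also, $B_{<v}$ and $\omega_{<v}$ have the same span for every $v$.

Each $v\in K$ is therefore spanned by $B_{<v}$ for $L$, and by (M) also for every prefix $L_s$. Consequently,
$$r(L_s,B\cup S)=r(L_s,B)\qquad\text{for all }S\subseteq K\text{ and all }s.\tag{A.1}$$

*Part 1.* By (A.1), some maximum matching of $L_s$ into $\omega$ uses only $B$. A window that meets $\omega\cap K$ extends this matching.

*Part 2.* Let $\tilde\omega=B\cup S$ with $S\subseteq K$. By (A.1) and induction on $s$, the runs on $\tilde\omega$ and $\omega$ coincide. The set $\tilde\omega_{<v}$ contains $B_{<v}$ and lies in its span. So it has the same span as $\omega_{<v}$, and $K(\tilde\omega)=K(\omega)$.

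*Part 3.* By part 2, the families $\{B\cup S:S\subseteq K\}$ partition the scenes into subcubes, on each of which $K$ is constant. Conditioned on one subcube, the sites of $K$ are still independent with probabilities $p_v$. This gives the equality in law. Subtracting $\mathbb E|\omega\cap K|=\mathbb E|\omega'\cap K|$ from $\mathbb E|\omega|=\mathbb E|\omega'|$ gives the last claim. ∎

### A.3. Proof of Corollary 6(2)

We use the exchange argument of Fisher et al. (1978). Let $\sigma$ be Algorithm 1, with a fixed rule for ties, run on $\omega^*$. By (4.3), it suffices to show that $\sum_{h\in O}z_h\le\operatorname{val}(\sigma)$ for every fixed independent set $O$.

Let $Z_h$ indicate that $W'_h$ meets $K\cap\omega^*$, so that $\mathbb EZ_h=z_h$. Let $G_s$ be the first $s$ greedy queries. Starting from $O_0=O$, we maintain $O_s\subseteq O\setminus G_s$ with $G_s\cup O_s$ independent. When the algorithm next chooses $g$, update as follows:

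- If $g\in O_s$, remove $g$.
- Otherwise, if adding $g$ to $G_s\cup O_s$ creates a circuit, remove the first element of $O_s$ on that circuit. One exists because $G_s+g$ is independent.
- Otherwise, remove nothing.

The algorithm ends with a basis, so every element of $O$ is removed exactly once.

An element $o$ removed at this step is determined by the transcript $\psi_s$ of the first $s$ steps, and was itself an allowed choice. By Lemma 4(1), $Z_o=1$ implies that $W'_o$ would have been accepted at this step. Hence
$$\mathbb E[Z_o\mid\psi_s]\le P(o\text{ is accepted}\mid\psi_s)\le P(g\text{ is accepted}\mid\psi_s).$$
Take expectations and sum over $s$. ∎

### A.4. Proof of Corollary 7

The proofs of Theorem 5 and Corollary 6 use the expert only through Lemma 2 for $\pi$ and Lemma 4 for $\sigma$. We verify both for a committing expert.

Such an expert can be implemented by scanning each window in order, skipping sites inspected earlier, and stopping at the first object.

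The object matched at step $t$ was not inspected before that step. Deleting it does not affect earlier steps, so it is a witness as required by Lemma 2.

For Lemma 4, replace (4.1) by the set $K$ of sites that are never inspected. The objects outside $K$ are exactly the matched ones, and those inside remain available throughout the run. This is part 1. Part 2 is immediate, and part 3 follows from it as before. ∎

### A.5. Proof of Theorem 8

Delete the loops of the matroid, and let $k\ge1$ be its rank. For $y\in\mathbb R_{\ge0}^{\mathcal H}$, let $R_y$ be a random list with an independent $\operatorname{Poisson}(y_h)$ number of copies of each $h$. Define
$$\Phi(y)=\mathbb Ef(R_y),\qquad d_h(y)=\mathbb E\,\Delta(h\mid R_y).$$
Apply Theorem 5 to an optimal policy and to each realization of $R_y$. The queries of the optimal policy always form an independent set, so
$$\mathsf{OPT}\le\Phi(y)+\max_{S\text{ independent}}\sum_{h\in S}d_h(y).\tag{A.2}$$

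*Fractional solution.* Let $0<\varepsilon<1$, $N=\lceil k/\varepsilon\rceil$ and $y_0=0$. At step $j$, choose an independent set $S_j$ that attains the maximum in (A.2) at $y_j$ to within $\varepsilon\,\mathsf{OPT}$. Set $y_{j+1}=y_j+\mathbf 1_{S_j}/N$.

The list $R_{y_{j+1}}$ is $R_{y_j}$ together with an independent Poisson list. For each $h\in S_j$, the added list consists of a single copy of $h$ with probability $e^{-|S_j|/N}/N\ge(1-\varepsilon)/N$. Since $f$ is monotone,
$$\Phi(y_{j+1})-\Phi(y_j)\ge\frac{1-\varepsilon}{N}\big((1-\varepsilon)\mathsf{OPT}-\Phi(y_j)\big).$$
Iterating gives
$$\Phi(y_N)\ge(1-e^{-(1-\varepsilon)})(1-\varepsilon)\,\mathsf{OPT}=(1-1/e-O(\varepsilon))\,\mathsf{OPT}.$$

*Rounding.* Because $r(\cdot,\omega)$ is submodular, $f$ is submodular on sets and concave in the number of copies of each hypothesis. A concave $\varphi$ on the nonnegative integers satisfies $\varphi(n)\le\varphi(0)+n(\varphi(1)-\varphi(0))$. So replacing each Poisson count by a Bernoulli count with the same mean does not decrease the expectation. Hence the multilinear extension $F$ of $f$ satisfies $F(y_N)\ge\Phi(y_N)$.

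Swap rounding (Chekuri et al., 2010) takes a convex combination $y$ of independent sets. In polynomial time, and without evaluating $f$, it returns a random independent set $S$ with $\mathbb Ef(S)\ge F(y)$ for every monotone submodular $f$. Apply it to $y_N$. There are finitely many feasible lists, so letting $\varepsilon\to0$ proves the existence claim.

*Running time.* Let $a_h=P(W'_h\cap\omega\ne\emptyset)$. This can be computed exactly, and $a_h\le\mathsf{OPT}$ because a single query of $h$ is feasible. If $a_h=0$ then $d_h=0$. Otherwise,
$$d_h(y)=a_h\,P(W'_h\text{ is accepted after }R_y\mid W'_h\cap\omega\ne\emptyset).$$
To sample under this condition, draw a window $W$ with probability proportional to $D_h(W)q(W)$, then its first occupied site, and then the remaining sites.

By Hoeffding's inequality, $O(k^2\varepsilon^{-2}\log(N|\mathcal H|/\varepsilon))$ samples per estimate give all the required values $d_h(y_j)$ to within $\varepsilon\,\mathsf{OPT}/(2k)$, with probability at least $1-\varepsilon$. Each sample requires two bipartite matching computations. The matroid greedy algorithm, run on these estimates, finds a suitable $S_j$. Rescaling $\varepsilon$ completes the proof. ∎

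### A.6. Proof of Theorem 9

Run $\pi$ on a scene $\omega$ with table $W$, producing $R=(h_1,h_2,\dots)$. Take an independent scene $\omega^*$ and table $W^*$.

For a sequence $b$ of hypotheses, let $K(b)$ be the reserve of the list $b$ on $\omega^*$ with table $W^*$. By (M),
$$K(b')\subseteq K(b)\quad\text{whenever }b\text{ is a prefix of }b'.\tag{A.3}$$
Since $R$ is independent of $(\omega^*,W^*)$, Lemma 4(1) gives
$$\Gamma:=\mathbb Ef(R)=\mathbb E|\omega^*\setminus K(R)|.$$
We split the witnesses of $\pi$ into two classes and bound the expected size of each by $\Gamma$.

*Witnesses with $v_t\in K(h_1,\dots,h_{t-1})$.* Fix a sequence $b$ of length $t$, and let $b^-$ be $b$ without its last entry. Condition on the seed, $W$, $W^*$ and $\omega^*$. Let $A_b$ be the family of scenes on which the first $t$ queries of $\pi$ are $b$.

By Lemmas 2 and 3, the conditional probability that $\pi$ begins with $b$ and step $t$ has a witness in $K(b^-)$ is at most
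$$\mu(A_b)\,q\big(K(b^-)\cap W_{t,b_t}\big).$$
The first factor depends only on the seed and the rows of $W$ before $t$, so the factors are independent. By Lemma 4, the second has expectation at most $\Delta(b_t\mid b^-)=f(b)-f(b^-)$. The expected size of this class is therefore at most
$$\sum_bP(R\text{ begins with }b)\,\big(f(b)-f(b^-)\big)=\mathbb Ef(R)=\Gamma.$$

*Witnesses with $v_t\notin K(h_1,\dots,h_{t-1})$.* For a site $v$, run $\pi$ on both $\omega+v$ and $\omega-v$, with the same seed and table. Let $b^v$ be the longest common prefix of the two query sequences, and define the event
$$E_v=\{v\notin K(b^v)\}.$$
This event is determined by the seed, the two tables, $\omega-v$ and $\omega^*_{<v}$. It is therefore independent of both $\{v\in\omega\}$ and $\{v\in\omega^*\}$.

Suppose $v=v_t$ belongs to this class. By Lemma 2, $(h_1,\dots,h_{t-1})$ is a prefix of $b^v$. So $v\in\omega$, and $E_v$ holds by (A.3). Since witnesses are distinct, the expected size of the class is at most
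$$\sum_vP(v\in\omega,\ E_v)=\sum_vp_v\,P(E_v)=\sum_vP(v\in\omega^*,\ E_v).$$
Finally, $b^v$ is a prefix of $R$, so $E_v$ implies $v\notin K(R)$ by (A.3). The last sum is thus at most $\mathbb E|\omega^*\setminus K(R)|=\Gamma$. ∎

### A.7. Lower Bounds

**Proof of Proposition 10.** Take $m$ sites that are always occupied. Hypothesis $j$ has window $\{j\}$ with probability $\alpha$, and the empty window otherwise. A list with $n_j$ copies of $j$ has value $\sum_j(1-(1-\alpha)^{n_j})$.

Let $\pi$ query each $j$ until it is accepted, stopping if the constraint would be violated. Without the constraint, it would use independent geometric numbers $G_j$ of queries, where
$$\mathbb EG_j=\frac1\alpha,\qquad\mathbb E\big[1-(1-\alpha)^{G_j}\big]=\frac1{2-\alpha}.$$

Under the budget $k=\lceil(1+\alpha)m/\alpha\rceil$, the law of large numbers gives $\operatorname{val}(\pi)=(1-o(1))m$ as $m\to\infty$. By concavity, every list has value at most $m(1-(1-\alpha)^{k/m})$. Letting $m\to\infty$ and then $\alpha\to0$ gives the ratio $1-1/e$.

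For the second constant, allow exactly the sequences $R$ of length at most $k$ with $f(R)\le(1+\alpha)m/(2-\alpha)$. This family is prefix-closed. The law of large numbers again gives $\operatorname{val}(\pi)=(1-o(1))m$, and the ratio tends to $1/2$. ∎

**Proof of Proposition 11.** Feige (1998) shows that maximum $k$-coverage is NP-hard to approximate within $1-1/e+\varepsilon$ for any fixed $\varepsilon>0$. Take an instance on $n$ points with optimum $c^*\ge1$. Use its sets as fixed windows, and put $p_v=\eta=n^{-3}$.

Given a policy, answer all its queries with rejections. The resulting at most $k$ sets cover some number $c$ of sites. On a scene with one object outside these sets, the policy receives the same answers and finds nothing. Its value is therefore at most
$$\eta c+\mathbb E\big[|\omega|(|\omega|-1)\big]\le\eta c+\eta^2n^2.$$
The optimal cover, used as a list, has value at least $\eta(1-\eta)^nc^*\ge\eta(1-n^{-2})c^*$. So a policy with ratio $\rho$ yields
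$$c\ge\rho(1-n^{-2})c^*-1/n=(\rho-o(1))\,c^*.$$
For a randomized policy this holds in expectation, and we take the best of several independent runs. ∎

**Fixed windows.** Take $m$ disjoint windows, each with $n$ sites occupied with probability $2/n$. As $n\to\infty$, the number $X$ of objects in a window becomes $\operatorname{Poisson}(2)$.

Repeating each window until it is rejected finds $2$ objects with $3$ queries per window on average. For large $m$, this policy has value $(2-o(1))m$ under the budget $3m$. By concavity, every list of length $3m$ has value at most
$$m\,\mathbb E\min(X,3)=(3-9e^{-2})m<1.783m.$$
The ratio therefore exceeds $1.12$ for large $m$ and $n$.
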